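\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{informalresult}{Results (informal)}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\ket}[1]{|#1\rangle}

\title{A little depth is not enough:\\ How much of a Boltzmann machine has to be deep?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boltzmann machines with two hidden layers have maximal efficient reach, and
shallow ones are expected not to. Little is known about the models in between,
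especially when weights are arbitrary real numbers. We measure the amount of
depth in a machine by its \emph{core}, a set of hidden spins whose removal
breaks the others into bounded, non-interacting clusters. We prove that a model
with $n$ visible spins and a core of size $n^{1-\varepsilon}$ is never maximal,
whatever its weights and its interaction order. No complexity conjecture is
used. More precisely, (i) we prove direct product theorems for the rigidity of
the inner product, for every fixed number of parties; (ii) we show that making
up for a single order of interaction can require a core of size $n^{1-o(1)}$;
and (iii) we prove that deep Boltzmann machines form a strict hierarchy indexed
by the size of their second hidden layer, which no increase in weights or
interaction order can collapse. The proofs use OpenAI's recent Euclidean prices
of tensors, evaluated on a thin cone whose apex chooses the state of the core.
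\end{abstract}
\tableofcontents

\section{Introduction}\label{sec:intro}

Restricted Boltzmann machines (RBMs) and deep Boltzmann machines (DBMs) can both
represent every target, but they differ in what they can represent at polynomial
size. Reinhart and De les Coves \cite{RD26} call this the \emph{efficient reach}
of a model. They prove that DBMs with two hidden layers have maximal efficient
reach. They also prove that shallow models, which have no hidden-hidden
interactions, do not, provided that the polynomial hierarchy does not collapse
and that weights have polynomial bit length. For small weights, they show that
each additional order of interaction enlarges the reach of shallow models.

In this picture depth is either present or absent. Accordingly, it is
conjectured in \cite[Section~6]{RD26} that visible closure, the property that
singles out the maximal models among the universal ones, holds for most deep
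models and only for deep ones. The same section asks at what cost depth,
interaction order and large weights can replace one another. We study the
following two questions.
\begin{quote}
\emph{How much of a model has to be deep for it to be maximal?}\hfill (Q1)

\emph{Can large weights or high interaction order reduce that amount?}\hfill (Q2)
\end{quote}
Both call for lower bounds on machines that do have hidden-hidden interactions.

To make them precise, call a set of hidden spins a \emph{core} if, once it is
removed, the other hidden spins interact only within clusters of bounded size. A
shallow model has an empty core. In a DBM, the spins above the first hidden
layer form a core, regardless of how many layers they occupy. With $n$ the
number of visible spins, our answers are these.
\begin{quote}
\emph{A core of size $n^{1-\varepsilon}$ is never enough, and every increase of
the exponent enlarges the efficient reach.}\hfill (A1)

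\emph{Not below this bound. It holds for arbitrary real weights and unbounded
interaction order.}\hfill (A2)
\end{quote}

\paragraph{Statement of results.}
Our target is a weighted sum of $m$ independent instances of the $k$-party inner
product modulo $2$, $\IP_k$, each with $b$ columns. The weights are the
logarithms of the first $m$ primes.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Direct product theorems for rigidity.}
Suppose that $m$ functions of rank $r$, each of which may read all $m$
instances, try to output the $m$ inner products. For $k=2$ and
$\log r=o(\sqrt{b/\log b})$, they are all correct on at most a fraction
$2^{-(1-o(1))m}$ of the inputs (Theorem~\ref{thm:dp2}). Constant functions
already achieve $2^{-m}$. For every fixed $k$, with rank taken in the
number-on-the-forehead sense, the fraction is at most $2^{-\Omega(m/r^{\gamma})}$
for every $\gamma>0$, as long as $\log r=o(b)$ (Theorem~\ref{thm:dpk}).

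\item \textbf{Trade-off between depth and interaction order.}
A shallow $(k+1)$-local system simulates the target efficiently. A $k$-local
system of polynomial size needs a core of size $n^{1-o(1)}$, whatever its
weights (Theorem~\ref{thm:core}). For pair interactions we determine the
required core up to a factor $\mathcal O(\log\log n)$; see Table~\ref{tab:tradeoff}.

\item \textbf{Hierarchy between shallow and maximal models.}
For all $0\le\alpha<\alpha'\le1$, ordinary DBMs with $n^{\alpha'}$ spins in
their second hidden layer efficiently simulate a target that no model with cores
of size $n^{\alpha}$ does (Theorem~\ref{thm:hierarchy}). Hence no such model is
maximal, and no universal one is visible closed (Corollary~\ref{cor:maximal}).
The separation extends to relative approximation of visible marginals
(Corollary~\ref{cor:marginals}).
\end{enumerate}

\begin{table}[t]
\centering
\small
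\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Interaction order} & \textbf{Core that suffices} & \textbf{Core that is necessary}\\
\midrule
$k+1$ & $0$ \cite{RD26} & $0$\\
$k$, for fixed $k\ge3$ & $\mathcal O(m\log\log m)$ & $m^{1-o(1)}$\\
$k=2$ & $\mathcal O(m\log\log m)$ & $(1-o(1))\,m$\\
\bottomrule
\end{tabular}
\caption{\textbf{Trade-off between depth and interaction order.}
Core sizes for simulating the target at polynomial size, with
$b=\lceil(\log m)^3\rceil$ and hence $m=n^{1-o(1)}$. The lower bounds allow
arbitrary real weights.}
\label{tab:tradeoff}
\end{table}

\paragraph{Comparison with previous work.}
Martens et al.\ \cite{MCPZ13} prove lower bounds for RBMs with bounded weights.
The separations of shallow from deep models in \cite{GD17,RD26} rest on
complexity conjectures. Bounds for unrestricted weights became possible through
OpenAI's Euclidean prices \cite{Ope26a,Ope26b}. With them, Tomar
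\cite[Theorem~D]{Tom26} proves exponential lower bounds for exact sums of
threshold or ReLU gates, and hence for simulations by RBMs. Cao, Qi and Wang
\cite{CQW26} prove that a matrix of rank $2^{\sqrt b}$ differs from $\IP_2$ in a
constant fraction of its entries.

The last two results concern one instance and two parties. A core of $t$ spins
allows a machine to choose, for each input, among $2^t$ essentially shallow
machines. Each of them then has to be correct on only a fraction $2^{-t}$ of the
inputs. For one instance, a constant achieves this already at $t=1$, which is
why direct product theorems are needed. Higher interaction orders require more
parties. There the discrepancy bound of \cite{BNS92}, used in \cite{RD26},
controls only sums with small coefficients.

Our lower bounds use the existence of Euclidean prices
(Theorem~\ref{thm:prices}), which is a recent preprint result, as a black box.
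The idea of joining two copies of a tensor at the centre of a rectangle comes
from \cite[Lemma~3.1]{Ope26b}; see \cite[Section~1.4]{Tom26}. The low-rank
approximation of threshold gates follows \cite{HP10,AW17}. Our contributions to
the method are the cone inequality (Lemma~\ref{lem:cone}) and the two lower
bounds that we combine with it (Lemmas~\ref{lem:two} and~\ref{lem:gadget}).

\paragraph{Structure of the paper.}
Section~\ref{sec:basics} introduces cores, the target and prices.
Sections~\ref{sec:dp}, \ref{sec:core} and~\ref{sec:hierarchy} prove results
(i), (ii) and (iii). Section~\ref{sec:conclusion} summarizes them and states
what remains open. Appendix~\ref{sec:appendix} contains the proof of
Lemma~\ref{lem:gadget}.

\section{Spin systems, cores and prices}\label{sec:basics}

In Section~\ref{ssec:spins} we recall the notions of \cite{RD26} and define
cores. In Section~\ref{ssec:target} we define the target and construct a DBM for
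it. In Section~\ref{ssec:prices} we state the theorem on prices. Throughout,
spins take values in $\{0,1\}$, $\log$ is to base $2$, and $[\mathcal E]$ is the
indicator of a condition $\mathcal E$.

\subsection{Spin systems and their cores}\label{ssec:spins}

A \emph{spin system} $S$ is a hypergraph on visible and hidden spins, with an
arbitrary real function on each hyperedge $e$. Its Hamiltonian $H_S(\vv,\hh)$ is
the sum of these functions, and its \emph{size} is $|S|=\sum_e2^{|e|}$. It is
\emph{$k$-local} if $|e|\le k$ for all $e$. Its \emph{effective energy} and its
\emph{visible marginal} are
\begin{equation}
E_S(\vv)=\min_{\hh}H_S(\vv,\hh),\qquad
p_S(\vv)\propto\sum_{\hh}e^{-H_S(\vv,\hh)}.
\end{equation}
The system \emph{simulates} a function $f$ if $E_S-f$ is constant. The
simulation has \emph{degeneracy one} if the minimizing $\hh$ is always unique,
and \emph{cut-off} $\Delta$ if every non-minimizing $\hh$ costs at least
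$\Delta$ more.

A \emph{model} is a set of systems. It \emph{efficiently} simulates a family of
functions $f_n$ of $n$ spins if it does so with systems of size
$\mathrm{poly}(n)$. A \emph{maximal} model efficiently simulates every family
that some model efficiently simulates, with the same cut-off. We use one further
fact from \cite[Section~3.2]{RD26}: a model that is universal and visible closed
is maximal.

\begin{definition}[core]\label{def:core}
The \textbf{hidden graph} of $S$ joins two hidden spins if they lie in a common
hyperedge. A \textbf{$c$-core} is a set of hidden spins whose deletion leaves
connected components of at most $c$ spins. We call these components
\textbf{clusters}. A model \textbf{has cores of size $t(n)$} if there is a
constant $c$ such that each of its systems with $n$ visible spins has a $c$-core
of at most $t(n)$ spins.
\end{definition}

The core may interact with itself and with all other spins. The number of hidden
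spins outside the core is limited only by the size of the system.

\subsection{The target}\label{ssec:target}

An \emph{instance} is a $k\times b$ array of spins. Its inner product $\IP_k$ is
$(-1)^N$, where $N$ is the number of columns consisting only of ones. Let
$\lambda_i$ be the natural logarithm of the $i$th prime. By unique
factorization, the $\lambda_i$ are linearly independent over $\Q$. For $m$
instances $\vv=(\vv_1,\dots,\vv_m)$ define
\begin{equation}
F_{k,m,b}(\vv)=\sum_{i=1}^m\lambda_i\,\IP_k(\vv_i).
\end{equation}
The $j$th \emph{block} of $\vv$ consists of the $j$th rows of all instances.

\begin{lemma}[DBM simulation]\label{lem:dbm}
A DBM with pair interactions, two hidden layers and size $\mathrm{poly}(kmb)$
simulates $F_{k,m,b}$ with degeneracy one and any prescribed cut-off. Its second
hidden layer has $m\lceil\log(b+1)\rceil$ spins.
\end{lemma}
\begin{proof}
Let $N_i$ count the all-ones columns of $\vv_i$. For each $i$ take
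$\lceil\log(b+1)\rceil$ second-layer spins $u_{i,0},u_{i,1},\dots$ and put
$U_i=\sum_a2^au_{i,a}$. The penalty $\sum_i(N_i-U_i)^2$ is an integer
combination of polynomially many monomials. For literals $y_1,\dots,y_d$,
\begin{equation}
-y_1\cdots y_d=\min_{h\in\{0,1\}}h\Bigl(2d-1-2\sum_jy_j\Bigr),\qquad
y_1\cdots y_d=1-\sum_{j=1}^dy_1\cdots y_{j-1}(1-y_j),
\end{equation}
and the minimizer in the first identity is unique. So the penalty equals
$\min_{\hh}H_0(\vv,\hh,\mathbf u)$ for an integer-valued Hamiltonian $H_0$ whose
only couplings join $\hh$ to $\vv$ and to $\mathbf u$. For each $\vv$, exactly
one $(\hh,\mathbf u)$ has $H_0=0$, and all others have $H_0\ge1$. Now take
$\Lambda H_0+\sum_i\lambda_i(1-2u_{i,0})$ with $\Lambda$ large.
\end{proof}

\subsection{Euclidean prices of tensors}\label{ssec:prices}

Fix an algebraically closed field $\F$. A tensor \emph{on} a finite set of sites
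$K\subset\R^d$ is an element of $\bigotimes_{\sigma\in K}V_\sigma$, for
finite-dimensional spaces $V_\sigma$. Tensor products and direct sums are formed
site by site. A \emph{restriction} applies a linear map at each site. A
\emph{degeneration} of $T$ is an element of the Zariski closure of its
restrictions.

A \emph{label} on $K$ with values in $X$ is the tensor
$\sum_{x\in X}\bigotimes_{\sigma\in K}\ket{x}_\sigma$. A label on two sites is a
\emph{wire}. A site \emph{discards} a register by applying the all-ones
functional to it.

Let $\delta(K)$ be the mean width of the convex hull of $K$, normalized so that
a segment has its length. In the plane, this is half the perimeter. It is at
most the length of any tree that connects $K$.

\begin{theorem}[Euclidean prices, OpenAI {\cite{Ope26a}}]\label{thm:prices}
For every $\F$ and $d$, one can assign a real \textbf{price} $P(T)$ to every
nonzero tensor on finitely many sites in $\R^d$ so that the following hold.
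\begin{enumerate}[label=\textup{(P\arabic*)}]
\item On each set $K$ of at least two sites, $\Phi_K=2^{P/\delta(K)}$, with
$\Phi_K(0)=0$, is additive under direct sums, multiplicative under tensor
products and non-increasing under restriction. On one site the price is zero.
Adding an unused site does not change the price.
\item A label on $K$ with values in $X$ has price $\delta(K)\log|X|$.
\item The price is convex and positively homogeneous in the positions of the
sites.
\item Suppose two sites hold the same value $x$ throughout the support of $T$.
Appending a copy of $x$ at a point of the segment between them does not increase
the price.
\end{enumerate}
\end{theorem}

For $d=2$ this is contained in \cite[Theorem~2.1]{Ope26b}, which we quote from
\cite[Theorem~2.1]{CQW26}. For general $d$ it combines Theorems~1.1, 1.2
and~5.3, Lemma~5.1 and Proposition~5.2 of \cite{Ope26a}, for which we follow the
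account in \cite[Section~2.2]{Tom26}. Theorem~\ref{thm:dp2} below uses only
$d=2$. Theorem~\ref{thm:dpk} uses (P1)--(P3) with $d=k$.

We will use four consequences.
\begin{enumerate}[label=(C\arabic*)]
\item Prices do not increase under degeneration. This holds for every function
$\Phi_K$ as in (P1) \cite{Str88}.
\item A sum is a restriction of the direct sum. So $\Phi_K$ is subadditive, and
$P(T_1+\dots+T_N)\le\max_iP(T_i)+\delta(K)\log N$.
\item Moving a register of dimension $2^f$ over a distance $R$ increases the
price by at most $fR$, since one can contract the register with a wire.
\item Prices are invariant under translation. Indeed, (P3) makes the price
subadditive in the positions, and placing all sites at one point costs zero.
\end{enumerate}

\section{Direct product theorems for rigidity}\label{sec:dp}

Here we bound how often functions of low rank can compute many inner products at
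once. In Section~\ref{ssec:lists} we turn frequent agreement into a short list
that is correct on every input. In Section~\ref{ssec:cone} we show that a short
list makes a certain tensor cheap. In Sections~\ref{ssec:two}
and~\ref{ssec:many} we show that this tensor is expensive.

\begin{informalresult}[direct product theorems]
Functions of low rank compute $m$ inner products simultaneously on only an
exponentially small fraction of the inputs. For two parties the exponent is
asymptotically that of guessing (Theorem~\ref{thm:dp2}). For any fixed number of
parties it is smaller by at most an arbitrarily small power of the rank
(Theorem~\ref{thm:dpk}).
\end{informalresult}

\subsection{From agreement to lists}\label{ssec:lists}

The \emph{rank} of a function $A\colon X_1\times\dots\times X_k\to\F$ is the
least $r$ such that $A$ is a sum of $r$ products of $k$ functions, where the
$j$th factor does not depend on $x_j$. For $k=2$ this is matrix rank. Rank is
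submultiplicative under pointwise products. It does not increase if each $x_j$
is replaced by a function of a new variable $x_j'$. For functions of $\vv$, the
variables $x_j$ are the blocks.

\begin{definition}[agreement and lists]
Fix $k$, $b$ and a field. A tuple $(A_1,\dots,A_m)$ of functions of $\vv$ is
\textbf{correct} at $\vv$ if $A_i(\vv)=\IP_k(\vv_i)$ for all $i$. The
\textbf{agreement} $\mathrm{agr}(m,r)$ is the largest fraction of inputs at
which a tuple of functions of rank at most $r$ is correct. An
\textbf{$(m,r)$-list} is a list of such tuples in which, for every $\vv$, at
least one tuple is correct.
\end{definition}

\begin{lemma}[lists bound agreement]\label{lem:lists}
Fix $k,b,r$ and $\theta$. Suppose that, for all $m$, every $(m,r)$-list has
length at least $2^{\theta m-1}$. Then $\mathrm{agr}(m,r)\le2^{-\theta m}$ for
all $m$.
\end{lemma}
\begin{proof}
Let $\rho=\mathrm{agr}(m,r)$. Using $N$ independent copies of an optimal tuple
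gives a tuple for $Nm$ instances that is correct on a set $G$ of density
$\rho^N$ in $\F_2^{n}$, where $n=kNmb$.

Fix a shift $\mathbf a$. The function $\IP_k(\vv_i+\mathbf a_i)\IP_k(\vv_i)$ is
$-1$ raised to a sum of monomials that each miss a block, so it has rank one.
Multiplying $A_i(\vv+\mathbf a)$ by it gives a tuple of the same rank that is
correct on $G+\mathbf a$. A set of $\lceil n\rho^{-N}\rceil$ random translates
of $G$ fails to cover $\F_2^n$ with probability at most $2^ne^{-n}<1$. Hence
$2^{\theta Nm-1}\le2kNmb\,\rho^{-N}$. Take $N$th roots and let $N\to\infty$.
\end{proof}

\subsection{Short lists make cones cheap}\label{ssec:cone}

A \emph{cone} consists of an apex $o$ and a base $B=\{a_1,\dots,a_k\}$. Put
$K_j=\{o\}\cup B\setminus\{a_j\}$. If $x_j$ is a label on $K_j$, then the apex
sees all of $x=(x_1,\dots,x_k)$, and $a_j$ sees everything except $x_j$.

For a family $g=(g_z)_{z\in Z}$ of functions on $X=X_1\times\dots\times X_k$,
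not all zero, define the tensor $T_g$ and its \emph{excess} $e(g)$ by
\begin{equation}
T_g=\sum_{z,x}g_z(x)\bigotimes_{\sigma\in B}\ket{z}_\sigma\otimes
\bigotimes_{j=1}^k\bigotimes_{\sigma\in K_j}\ket{x_j}_\sigma,
\qquad
e(g)=P(T_g)-\sum_{j=1}^k\delta(K_j)\log|X_j|.
\end{equation}
Note that the apex does not see $z$. Let $g^{\otimes\mu}$ be the family of all
products $g_{z_1}(x^{(1)})\cdots g_{z_\mu}(x^{(\mu)})$ on $\mu$ independent
inputs. Its tensor is $T_g^{\otimes\mu}$, so $e(g^{\otimes\mu})=\mu\,e(g)$.

\begin{lemma}[cone inequality]\label{lem:cone}
Let $A_{\ell,z}$, for $1\le\ell\le L$ and $z\in Z$, be functions of rank at most
$R$. Suppose that for every $x$ there is an index $\ell(x)$ with
$A_{\ell(x),z}(x)=g_z(x)$ for all $z$. Then
\begin{equation}\label{eq:cone}
e(g)\le\delta(B\cup\{o\})\log L+\delta(B)\log(|Z|R).
\end{equation}
\end{lemma}
\begin{proof}
Start from the labels $x_j$ on $K_j$, a label $\ell$ on $B\cup\{o\}$, and a
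label $(z,i)$ on $B$ with $1\le i\le R$. The apex multiplies by
$[\ell=\ell(x)]$. The site $a_j$ multiplies by the $j$th factor of the $i$th
product in a rank decomposition of $A_{\ell,z}$. All sites discard $\ell$ and
$i$. The resulting coefficient of $(z,x)$ is $A_{\ell(x),z}(x)=g_z(x)$. Thus
$T_g$ is a restriction of a product of labels, and (P1) and (P2) give the bound.
\end{proof}

The apex has to know the position in the list, but not the index of the rank
decomposition. On a thin cone $\delta(B)$ is small, so the rank contributes
little to \eqref{eq:cone}. It remains to find families whose excess stays large
when the cone becomes thin.

\subsection{Two parties}\label{ssec:two}

Take a rectangle of height $1$ and width $w\le1$, with centre $o$ and diagonal
$D=\sqrt{1+w^2}$. Its lower and upper sides are the bases of two cones with apex
$o$. Let $g_z(x,y)=(-1)^{z\,x\cdot y}$ for $z\in\{0,1\}$ and
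$x,y\in\F_2^b$. Write $e_-$ and $e_+$ for its excess on the two cones.

\begin{lemma}[excess of a controlled inner product]\label{lem:two}
If $\F$ does not have characteristic $2$, then
\begin{equation}
e_-+e_+\ge(1+w)\log\bigl(2-2^{-b(D-1)/(1+w)}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Use variables $x,y,z$ for the lower cone and $x',y',z'$ for the upper one. Name
them so that $x,x'$ are at the left corners and $y,y'$ are at the right corners.
Each cone has two wires of length $D/2$, so the product of the two tensors has
price $2bD+e_-+e_+$. At $o$, apply the functional with coefficients
$(-1)^{x\cdot y'+x'\cdot y}$. This leaves a tensor $Y=\sum_{z,z'}Y_{zz'}$ on the
four corners, with entries
\begin{equation}
(-1)^{x\cdot y'+x'\cdot y+z\,x\cdot y+z'x'\cdot y'}.
\end{equation}
Both lower corners hold $z$, both upper corners hold $z'$, and
$P(Y)\le2bD+e_-+e_+$.

\smallskip\noindent\textbf{The part $Y_{11}$ is cheap.}
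Its entries are
\begin{equation}
(-1)^{(x+x')\cdot(y+y')}
=2^{-b}\sum_{\xi,\eta}(-1)^{\xi\cdot\eta+\xi\cdot(x+x')+\eta\cdot(y+y')}.
\end{equation}
So it is a restriction of a label $\xi$ on $o$ and the left corners, times a
label $\eta$ on $o$ and the right corners. Both triangles have perimeter $1+D$.
Hence $P(Y_{11})\le b(1+D)$.

\smallskip\noindent\textbf{The parts $Y_{10}$ and $Y_{01}$ are expensive.}
In $Y_{10}$, apply the inverse Walsh--Hadamard transform at both upper corners.
The result consists of wires $x$ and $y$ along the two diagonals, weighted by
$(-1)^{x\cdot y}$. By (P4) we may copy $x$ and $y$ to $o$ at no cost. There we
cancel the sign and discard the copies. Two plain wires remain, so
$P(Y_{10})\ge2bD$. The same argument applies to $Y_{01}$.

\smallskip
Now take $Y-Y_{11}$. Multiply the part $z=0$ by a parameter $\tau$ at one lower
corner, do the same for $z'=0$ at one upper corner, and divide by $\tau$. At
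$\tau=0$ this gives the degeneration $Y_{10}+Y_{01}$. That sum is direct,
because every corner distinguishes its two terms. With $\Phi=2^{P/(1+w)}$,
properties (P1), (C1) and (C2) give
\begin{equation}
\Phi(Y)\ge\Phi(Y_{10})+\Phi(Y_{01})-\Phi(Y_{11})
\ge2^{2bD/(1+w)}\bigl(2-2^{-b(D-1)/(1+w)}\bigr).
\end{equation}
Take logarithms and compare with the upper bound on $P(Y)$.
\end{proof}

\begin{theorem}[strong direct product theorem for two parties]\label{thm:dp2}
Let $k=2$ and $b\ge10$. Over any field of characteristic other than $2$, and for
all $m,r\ge1$,
\begin{equation}
\mathrm{agr}(m,r)\le2^{-m\left(1-6\log(2r)\sqrt{(\log b)/b}\right)}.
\end{equation}
\end{theorem}
\begin{proof}
Pass to the algebraic closure, and take an $(m,r)$-list of length $L$. Each
member of $g^{\otimes m}$ is a product of at most $m$ inner products. The
corresponding products from the list have rank at most $r^m$. Apply
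Lemma~\ref{lem:cone} on both cones and add the results:
\begin{equation}
m(e_-+e_+)\le(D+w)\log L+2wm\log(2r).
\end{equation}
Choose $w=\sqrt{3(\log b)/b}\le1$. Since $(D-1)/(1+w)\ge w^2/6$, the number
$u=2^{-b(D-1)/(1+w)}$ satisfies $u\le b^{-1/2}\le w/2$. Moreover,
$\log(2-u)\ge1-u$ and $(1+w)/(D+w)\ge1-w^2/2$. Lemma~\ref{lem:two} now gives
\begin{equation}
\log L\ge m\bigl(1-w^2/2-u-2w\log(2r)\bigr)\ge m\bigl(1-3w\log(2r)\bigr).
\end{equation}
As $3\sqrt3<6$, Lemma~\ref{lem:lists} finishes the proof.
\end{proof}

\subsection{Any number of parties}\label{ssec:many}

For $k\ge3$ the labels are no longer wires, and the rectangle argument does not
apply. The following lemma replaces it. Its constant $1/4$ does not depend on
how thin the cone is.

\begin{lemma}[large excess on thin cones]\label{lem:gadget}
Let $k\ge2$ and $0<\varepsilon\le1/k$. There are a cone in $\R^k$ with
$\delta(B)\le k\varepsilon$ and $\delta(B\cup\{o\})\le2$, finite sets
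$X_1,\dots,X_k$, and a family $g$ of $Q\ge2$ functions $X\to\{-1,+1\}$, such
that over $\overline{\F}_p$, for all sufficiently large primes $p$,
\begin{equation}
e(g)\ge\tfrac14\log Q.
\end{equation}
\end{lemma}
\begin{proof}
The proof occupies Appendix~\ref{sec:appendix}.
\end{proof}

\begin{theorem}[direct product theorem for $k$ parties]\label{thm:dpk}
For every $k\ge2$ and $\gamma>0$ there is a constant $C$ such that, over any
field of characteristic zero, and for all $m\ge1$, $r\ge2$ and $b\ge C\log r$,
\begin{equation}
\mathrm{agr}(m,r)\le2^{-m/(Cr^{\gamma})}.
\end{equation}
\end{theorem}
\begin{proof}
Choose $\varepsilon$ with $k\varepsilon(1+1/\gamma)=1/8$, and take $X$, $g$ and
$Q$ from Lemma~\ref{lem:gadget}. Consider an $(m,r)$-list of length $L$. The
values of the factors in its rank decompositions generate a finitely generated
ring of characteristic zero. Such a ring maps to $\overline{\F}_p$ for all but
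finitely many $p$. We may therefore assume that the list is over
$\overline{\F}_p$, with $p$ large enough for Lemma~\ref{lem:gadget}.

Every function $X\to\{-1,+1\}$ is an instance of $\IP_k$ with at most $|X|$
columns, whose $j$th row depends only on $x_j$. To see this, take one column for
each point $x^*$ at which the function is $-1$, and put $[x_j=x_j^*]$ in its
$j$th row. Concatenating instances multiplies their values. So each member of
$g^{\otimes\mu}$ is such an instance with at most $\mu|X|$ columns.

Let $\mu=\lceil\gamma\log r/\log Q\rceil$. If $C$ is large, then $\mu|X|\le b$,
and we can pad with zero columns. Form $d=\lfloor m/Q^\mu\rfloor$ groups of
$Q^\mu$ instances, and fix the instances that are left over. Give each group its
own input from $X^\mu$, and let its instances encode the $Q^\mu$ members of
$g^{\otimes\mu}$.

Each member of $g^{\otimes\mu d}$ is now a product of $d$ inner products, one
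from each group. Lemma~\ref{lem:cone} applies with $R=r^d$. Since
$\log r\le\mu\log Q/\gamma$, it gives
\begin{equation}
\tfrac14\mu d\log Q\le2\log L+k\varepsilon d\,(\mu\log Q+\log r)
\le2\log L+\tfrac18\mu d\log Q.
\end{equation}
Using $Q^\mu\le Qr^\gamma$, we obtain $\log L\ge d/16\ge m/(16Qr^\gamma)-1$.
Now apply Lemma~\ref{lem:lists}, with $C\ge16Q$.
\end{proof}

\section{The trade-off between depth and interaction order}\label{sec:core}

Here we apply the direct product theorems to spin systems. In
Section~\ref{ssec:energies} we show that a system with a small core yields a
tuple of low rank that is often correct. In Section~\ref{ssec:corebound} we
deduce the bounds on the core.

\begin{informalresult}[trade-off]
At interaction order $k$, each instance of $\IP_k$ in the target uses up a share
of the core. Large weights and polynomially many other hidden spins cannot take
its place (Theorem~\ref{thm:core}).
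\end{informalresult}

\subsection{Effective energies have low rank on most inputs}\label{ssec:energies}

Call a system \emph{$k$-split} if each hyperedge that contains a hidden spin
misses at least one of the $k$ blocks of visible spins. Every $k$-local system
is $k$-split. The next lemma adapts a standard construction \cite{HP10,AW17}.

\begin{lemma}[thresholds]\label{lem:threshold}
Let $R_1,\dots,R_k$ be integer-valued functions with $|R_j|<2^J$, where $R_j$
does not depend on block $j$. For $0<\eta\le1/2$ there is a random function, of
rank at most $(kJ/\eta)^{\mathcal O(k)}$ over $\Q$, that equals
$[\sum_jR_j\ge0]$ at each input with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Put $\Sigma_i=\sum_j\lfloor R_j/2^i\rfloor$. Then
$2\Sigma_{i+1}\le\Sigma_i\le2\Sigma_{i+1}+k$, and so
\begin{equation}
[\Sigma_0\ge0]=[\Sigma_J\ge0]+\sum_{i<J}[\Sigma_i\ge0>\Sigma_{i+1}].
\end{equation}
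The first term is $\prod_j[R_j\ge0]$, which has rank one. Each other term is the
sum of the $k^2$ tests $[\Sigma_i=a,\ \Sigma_{i+1}=a']$ with $0\le a<k$ and
$-k\le a'<0$.

Replace these equalities by congruences modulo a prime $p$, chosen uniformly
among the first $\lceil k^2J(J+k)/\eta\rceil$ primes. A false equality becomes
true for at most $J+k$ primes, so the total error probability is at most $\eta$.
Each new test depends only on the residues of the $2k$ rounded numbers. Summing
over the accepted residues shows that it has rank at most $p^{2k}$.
\end{proof}

\begin{lemma}[small cores give agreement]\label{lem:agreement}
Let $S$ be a $k$-split system with $|S|\le s$, for an integer $s\ge2$, and with
a $c$-core of $t$ spins. Suppose that $E_S-F_{k,m,b}$ is constant on at least a
fraction $2^{-u}$ of the visible configurations. Then, over $\Q$,
\begin{equation}
\mathrm{agr}(m,s^{C_0})\ge2^{-t-u}(1-1/s),
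\end{equation}
where the integer $C_0$ depends only on $k$ and $c$.
\end{lemma}
\begin{proof}
The effective energy is the minimum of the $2^t$ effective energies obtained by
fixing the core. So one of them, say $E$, satisfies $E-\Gamma=F_{k,m,b}$ on a
set $G$ of density at least $2^{-t-u}$, for some constant $\Gamma$.

Once the core is fixed, the clusters are minimized independently. Order the at
most $2^c$ states $h$ of a cluster, and let $H_h(\vv)$ be the energy of the
hyperedges that meet the cluster. Then
\begin{equation}\label{eq:argmin}
\min_hH_h=\sum_hH_h\prod_{h'<h}[H_h<H_{h'}]\prod_{h'>h}[H_h\le H_{h'}].
\end{equation}
Each $H_h$ is a real combination of at most $s$ monomials in $\vv$, and each of
these misses a block. The hyperedges that meet no cluster contribute at most $s$
further monomials. At most $s$ clusters meet a hyperedge. Therefore
\begin{equation}
E-\Gamma=\sum_{\nu}w_\nu B_\nu,
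\end{equation}
with $\mathcal O(2^cs^2)$ terms and real coefficients $w_\nu$. Here each
$B_\nu$ is a monomial times at most $2^c$ of the comparisons in
\eqref{eq:argmin}. In particular, $B_\nu$ takes values in $\{0,1\}$.

Choose $\Q$-linear maps $\varphi_i\colon\R\to\Q$ with
$\varphi_i(\lambda_j)=[i=j]$. Applying $\varphi_i$ to the equation
$E-\Gamma=F_{k,m,b}$ gives
\begin{equation}\label{eq:extract}
\sum_\nu\varphi_i(w_\nu)B_\nu(\vv)=\IP_k(\vv_i)
\qquad\text{for all }\vv\in G\text{ and all }i.
\end{equation}

There are at most $4^cs$ comparisons. Each is a linear threshold function of at
most $s$ monomials, and hence can be written with integer coefficients of
magnitude $2^{\mathcal O(s\log s)}$ \cite{Mur71}. Group its monomials according
to a block that they miss, and apply Lemma~\ref{lem:threshold} with
$\eta=4^{-c}s^{-2}$. Substitute the resulting random functions into
\eqref{eq:extract}. Since monomials have rank one, the $m$ left-hand sides then
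have rank at most $s^{C_0}$. At each $\vv$, all substitutions are correct with
probability at least $1-1/s$. Some outcome is therefore correct on at least a
fraction $1-1/s$ of $G$.
\end{proof}

\subsection{Lower bounds on the core}\label{ssec:corebound}

\begin{theorem}[size of the core]\label{thm:core}
Let $S$ be a $k$-split system with arbitrary real weights and a $c$-core of $t$
spins, and let $s\ge\max(|S|,kmb)$ be an integer. Suppose that $E_S-F_{k,m,b}$
is constant on at least a fraction $2^{-u}$ of the visible configurations. For a
simulation, $u=0$.
\begin{enumerate}
\item If $k=2$ and $b\ge10$, then, for a constant $C=C(c)$,
\begin{equation}
t+u\ge m\Bigl(1-C\log s\,\sqrt{(\log b)/b}\Bigr).
\end{equation}
\item For every $k\ge2$ and $0<\gamma\le1$ there is a constant $C=C(k,c,\gamma)$
such that $b\ge C\log s$ implies
\begin{equation}
t+u\ge m\,s^{-\gamma}.
\end{equation}
\end{enumerate}
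\end{theorem}
\begin{proof}
By Lemma~\ref{lem:agreement}, $t+u+2/s\ge-\log\mathrm{agr}(m,s^{C_0})$. The first
claim follows from Theorem~\ref{thm:dp2}, since $2/s\le1/b$.

For the second, apply Theorem~\ref{thm:dpk} with exponent $\gamma/(2C_0)$. It
gives $t+u\ge m/(C's^{\gamma/2})-2/s$ for a constant $C'$. This is at least
$ms^{-\gamma}$ once $s$ is large. Since $s\ge b\ge C$, it suffices to take $C$
large.
\end{proof}

For $b=\lceil(\log m)^3\rceil$ and $s=\mathrm{poly}(m)$, Theorem~\ref{thm:core}
and Lemma~\ref{lem:dbm} give the last two rows of Table~\ref{tab:tradeoff}. The
first row follows by scaling and adding the shallow $(k+1)$-local simulations of
$\IP_k$ from \cite[Section~5.3]{RD26}.

\section{The hierarchy between shallow and maximal models}\label{sec:hierarchy}

A system of polynomial size can have interactions of order
$\mathcal O(\log n)$, which Theorem~\ref{thm:core} does not cover directly. In
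Section~\ref{ssec:sim} we remove the bound on the order and obtain the
hierarchy. In Section~\ref{ssec:marg} we pass from simulations to marginals.

\begin{informalresult}[hierarchy]
The efficient reach of DBMs grows strictly with the exponent of their second
hidden layer, and no choice of weights or interaction order makes up the
difference (Theorem~\ref{thm:hierarchy}). A maximal model needs cores of almost
linear size (Corollary~\ref{cor:maximal}).
\end{informalresult}

\subsection{Simulations}\label{ssec:sim}

\begin{theorem}[hierarchy of deep models]\label{thm:hierarchy}
Let $0\le\alpha<\alpha'\le1$. There is an explicit family of functions $f_n$ of
$n$ spins with the following properties.
\begin{enumerate}
\item It is efficiently simulated, with degeneracy one and any cut-off, by DBMs
with pair interactions and two hidden layers, the second of which has at most
$n^{\alpha'}$ spins.
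\item It is not efficiently simulated by any model with cores of size
$n^{\alpha}$, whatever its weights and interaction order.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\gamma=(\alpha'-\alpha)/4$ and
\begin{equation}
\kappa=\lfloor n^\gamma\rfloor,\qquad
m=\lfloor n^{\alpha+2\gamma}\rfloor,\qquad
b=\lceil(\log n)^2\rceil.
\end{equation}
For large $n$ we have $\kappa\ge2$, $\kappa mb\le n$ and
$m\lceil\log(b+1)\rceil\le n^{\alpha'}$. Let $f_n$ be $F_{\kappa,m,b}$, padded
with unused spins, and let $f_n=0$ for the remaining small $n$. The first claim
is Lemma~\ref{lem:dbm}.

For the second, fix positive integers $c$ and $d$, and let $n$ be large. Suppose
that $S$ simulates $f_n$, has size at most $s=n^d$, and has a $c$-core of $t$
spins. Then $S$ has at most $n^d$ hyperedges, each with at most $d\log n$ spins.

Fix an integer $k>2d/\gamma$, and choose $k$ of the $\kappa$ blocks uniformly at
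random. The probability that some hyperedge meets all chosen blocks is at most
\begin{equation}
n^d\Bigl(\frac{d\log n}{\kappa}\Bigr)^k<1.
\end{equation}
Fix a choice for which no hyperedge does, and set all visible spins outside the
chosen blocks to $1$. The resulting system is $k$-split and simulates
$F_{k,m,b}$. Neither its size nor its core has grown.

Since $k$ is constant and $b/\log s\to\infty$, the second part of
Theorem~\ref{thm:core} applies with exponent $\gamma/d$. It gives
$t\ge mn^{-\gamma}>n^\alpha$.
\end{proof}

\begin{corollary}[maximal models have large cores]\label{cor:maximal}
Let $0<\varepsilon\le1$. A model with cores of size $n^{1-\varepsilon}$ is not
maximal. If it is universal, then it is not visible closed.
\end{corollary}
\begin{proof}
Take $\alpha=1-\varepsilon$ and $\alpha'=1$ in Theorem~\ref{thm:hierarchy}.
Universal, visible closed models are maximal \cite[Section~3.2]{RD26}.
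\end{proof}

This covers all shallow models, and all models whose hidden spins interact only
in clusters of bounded size. It also covers DBMs of any depth with at most
$n^{1-\varepsilon}$ spins above the first hidden layer.

\subsection{Normalized marginals}\label{ssec:marg}

We say that $p_S$ approximates a distribution $q$ \emph{within a factor $A$} if
$1/A\le p_S(\vv)/q(\vv)\le A$ for all $\vv$. For $A$ close to $1$, this is the
uniform relative precision of \cite[Section~4.5]{RD26}.

\begin{corollary}[hierarchy for marginals]\label{cor:marginals}
Let $f_n$ be as in Theorem~\ref{thm:hierarchy}, and let $A_n\ge1$ be any
sequence. There are $\beta_n>0$ such that the distributions
$q_n\propto e^{-\beta_nf_n}$ have the following properties. Polynomial-size DBMs
with at most $n^{\alpha'}$ second-layer spins approximate them within every
factor above $1$, with size independent of that factor. No model with cores of
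size $n^\alpha$ approximates them within the factors $A_n$ at polynomial size.
\end{corollary}
\begin{proof}
For the first claim, scale the DBM by $\beta_n$ and let its cut-off tend to
infinity.

For the second, fix a hypergraph on which $f_n$ cannot be simulated. The map
from the weights and a constant $\Gamma$ to the function $E_S-\Gamma$ is linear
on each of finitely many polyhedral cones. Its image is therefore closed and
invariant under positive scaling, and $f_n$ has positive distance from it in the
maximum norm. We may ignore isolated hidden spins. Then there are finitely many
such hypergraphs of size at most $2^n$. Let $\eta_n>0$ be a lower bound on all
these distances, and choose $\beta_n>(\ln A_n+2^n)/\eta_n$.

Up to an additive constant, $-\ln p_S$ and $E_S$ differ by at most $|S|\ln2$.
Suppose that $|S|\le2^n$ and that $p_S$ approximates $q_n$ within a factor
$A_n$. Then $\|E_S-\Gamma-\beta_nf_n\|_\infty<\beta_n\eta_n$ for some $\Gamma$.
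By the choice of $\eta_n$, the function $f_n$ can be simulated on the hypergraph
of $S$. Size and cores depend only on the hypergraph, so
Theorem~\ref{thm:hierarchy} applies.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

\subsection{Summary of results}

\paragraph{Direct product theorems for rigidity.}
Functions of low rank cannot be correct on many inner products at once, except
on an exponentially small fraction of the inputs. This holds for every fixed
number of parties, with no restriction on coefficients.

\paragraph{Trade-off between depth and interaction order.}
Depth can replace interaction order, since DBMs are maximal. We have shown that
the exchange is expensive: lowering the order by one can raise the required core
from $0$ to $n^{1-o(1)}$ spins.

\paragraph{Hierarchy between shallow and maximal models.}
Every universal, visible closed model is deep, without any complexity
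conjecture. For universal models, this proves one direction of the conjecture in
\cite{RD26}. The other direction needs a quantitative hypothesis, because deep
models that are not maximal form an infinite hierarchy.

\subsection{Outlook}

\paragraph{Does the hierarchy hold at constant total variation distance?}
We have not proved this. Theorem~\ref{thm:core} tolerates arbitrary errors on
most configurations, but needs exact energies on the others.
Corollary~\ref{cor:marginals} tolerates large relative errors, but needs them
bounded on all configurations, and uses a low temperature that we have not
quantified.

\paragraph{Does it hold for targets with small weights?}
The rational independence of the $\lambda_i$ lets us read $m$ bits from one
energy value. A target with polynomially many values is constant on an inverse
polynomial fraction of its inputs. For such targets, an argument based on
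agreement cannot force a core larger than $\mathcal O(\log n)$.

\paragraph{What happens for cores of linear size?}
With $n$ core spins, each input can have its own core state, and lists give no
information. We do not know whether the hierarchy continues beyond this point.
We also do not know whether the factor $r^{-\gamma}$ in Theorem~\ref{thm:dpk}
can be replaced by $1-o(1)$ at polynomial rank when $k\ge3$.

\appendix

\section{Proof of Lemma~\ref{lem:gadget}}\label{sec:appendix}

We use a family of multilinear forms and recover its coefficients by
differentiating once in each block. By the product rule, a derivative is a sum
of a few operations that each act at one site. Labels admit no such derivative,
but truncated polynomial products do. In Appendix~\ref{ssec:full} we show that
these have almost the same price as labels. In Appendix~\ref{ssec:leibniz} we
carry out the differentiation. Throughout, $\F=\overline{\F}_p$.

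\subsection{The price of truncated products}\label{ssec:full}

For a nonempty set of sites $K$ and $M\ge1$, define
\begin{equation}
\Pi_M(K)=\sum_{\substack{d_\sigma\ge0\\ \sum_\sigma d_\sigma=M-1}}\
\bigotimes_{\sigma\in K}\ket{d_\sigma}_\sigma .
\end{equation}
As a multilinear form, it takes one element of $\F[x]/(x^M)$ from each site and
returns the coefficient of $x^{M-1}$ in their product. After reversing the index
at one site, it is the iterated multiplication tensor of this algebra.

The \emph{lowering map} sends $\ket d$ to $\ket{d-1}$ for $d\ge1$, and $\ket0$
to $0$. Applied at any one site, it turns $\Pi_M(K)$ into $\Pi_{M-1}(K)$.

\begin{lemma}[truncated products]\label{lem:full}
For every $K$ and $M$,
\begin{equation}
P(\Pi_M(K))\ge\delta(K)\log\frac{p}{\lceil p/M\rceil}.
\end{equation}
\end{lemma}
\begin{proof}
We begin with a classical degeneration. Take distinct $c_1,\dots,c_N\in\F$. For
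$\tau\ne0$, the algebra $\F[x]/\prod_i(x-\tau c_i)^M$ is a product of $N$ copies
of $\F[x]/(x^M)$. Its structure constants in the monomial basis are polynomials
in $\tau$, and at $\tau=0$ it is $\F[x]/(x^{NM})$. By (C1),
\begin{equation}\label{eq:crt}
P(\Pi_{NM}(K))\le P(\Pi_M(K))+\delta(K)\log N.
\end{equation}
For $N=\lceil p/M\rceil$, lowering turns $\Pi_{NM}$ into $\Pi_p$. So it suffices
to prove that
\begin{equation}
\pi(K):=P(\Pi_p(K))/\log p
\end{equation}
equals $\delta(K)$.

The case $M=1$ of \eqref{eq:crt} gives $\pi\le\delta$. Equality holds on one
site, and on two sites, where $\Pi_p$ is a wire. The function $\pi$ is monotone
under inclusion, since additional sites can supply the polynomial $1$. In
particular $\pi\ge0$.

\paragraph{Submodularity.}
We claim that, whenever $K\cap K'\ne\emptyset$,
\begin{equation}\label{eq:submodular}
\pi(K\cup K')+\pi(K\cap K')\le\pi(K)+\pi(K').
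\end{equation}
The form $\Pi_p(K)\otimes\Pi_p(K')$ returns the top coefficient of a product in
$\F[x,y]/(x^p,y^p)$. Sites in $K\setminus K'$ supply polynomials in $x$, sites
in $K'\setminus K$ supply polynomials in $y$, and common sites supply arbitrary
elements.

In characteristic $p$ we have $(x+\tau t)^p=x^p+\tau^pt^p$. So for $\tau\ne0$
the substitution $y=x+\tau t$ is a graded isomorphism onto
$\F[x,t]/(x^p,t^p)$. It preserves the top coefficient up to a nonzero scalar,
and at each common site it is a change of basis. The form is therefore
isomorphic to the one in which the sites of $K'\setminus K$ supply polynomials
in $x+\tau t$. At $\tau=0$ this is $\Pi_p(K\cup K')$ in the variable $x$, times
$\Pi_p(K\cap K')$ in the variable $t$. Now (C1) gives \eqref{eq:submodular}.

\paragraph{Only the convex hull matters.}
Let $\sigma\notin K$ lie on the segment between $\sigma_1,\sigma_2\in K$, and
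put $K'=\{\sigma_1,\sigma_2,\sigma\}$. Then
$\pi(K')\le|\sigma_1-\sigma_2|=\pi(K\cap K')$. By \eqref{eq:submodular} and
monotonicity, adding $\sigma$ to $K$ does not change $\pi$. Finitely many such
steps reach any point of the convex hull. We can thus regard $\pi$, and the
defect $\Delta=\delta-\pi$, as functions on polytopes, with
$0\le\Delta\le\delta$.

\paragraph{The defect vanishes.}
We use induction on the dimension $d$ of the polytope. The cases $d\le1$ were
settled above. Let $d\ge2$ and work inside a fixed affine space of dimension
$d$.

Cut a $d$-dimensional polytope $U$ by a hyperplane into two $d$-dimensional
pieces $U_+$ and $U_-$, with common face $U_0$. The support functions of $U$ and
$U_0$ are the maximum and the minimum of those of $U_+$ and $U_-$. Hence
$\delta(U)+\delta(U_0)=\delta(U_+)+\delta(U_-)$. Apply \eqref{eq:submodular} to
the vertex sets of $U_+$ and $U_-$. Since $\Delta(U_0)=0$ by induction,
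\begin{equation}
\Delta(U)\ge\Delta(U_+)+\Delta(U_-).
\end{equation}
A smaller $d$-dimensional polytope can be cut out of a larger one along its
facets. So $\Delta$ is also monotone under inclusion of such polytopes.

Enclose $U$ in a cube, and arrange $N^d$ translates of this cube into a cube
that is $N$ times as wide. By (C4), the large cube has defect at least
$N^d\Delta(U)$. Its mean width is only $\mathcal O(N)$. Letting $N\to\infty$
gives $\Delta(U)=0$.
\end{proof}

\subsection{Differentiating on a thin cone}\label{ssec:leibniz}

\paragraph{The cone.}
Let $o=0$. Let $a_1,\dots,a_k\in\R^k$ be linearly independent unit vectors at
pairwise distance at most $\varepsilon$. Then $\delta(B)\le k\varepsilon$ and
$\delta(K_j)\le\delta(B\cup\{o\})\le2$.

Let $a_1^*,\dots,a_k^*$ be the dual basis, and put
$n_j=\langle a_1,a_j\rangle\,a_j^*$. These vectors are nonzero and satisfy
\begin{equation}\label{eq:normals}
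n_1+\dots+n_k=a_1,\qquad
\langle n_j,\sigma\rangle=0\quad\text{for all }\sigma\in K_j.
\end{equation}
Put $u_j=n_j/|n_j|$ and $R=2\bigl(1+2\sum_{j\ge2}|n_j|\bigr)$. Below, $f$ is a
large integer. Constants in $\mathcal O(\cdot)$ depend on the cone, but not on
$f$ or $p$.

\paragraph{The family.}
For $j\ge2$, let $f_j=\lceil f|n_j|\rceil$, and let $I_j$ be a set of size
$2^{f_j}$. Let $I_0$ have size $2^f$, and put
$I_1=I_0\times I_2\times\dots\times I_k$. Set $M=1+6\sum_{j=1}^k|I_j|$ and
$X_j=\{0,\dots,M-1\}^{I_j}$. For $z\in I_0$ define
\begin{equation}
W_z(x)=\sum_{l_2,\dots,l_k}x_{1,(z,l_2,\dots,l_k)}\,x_{2,l_2}\cdots x_{k,l_k}.
\end{equation}
As an integer, $W_z(x)$ has $\mathcal O(f)$ binary digits. Let $g$ consist of
the constant function $1$ and of the functions $(-1)^{\text{digit}}$, one for
each digit position of each $W_z$. For large $f$, it has $2\le Q\le2^{2f}$
members.

Assume $p>M$. Every $W_z$ is a linear combination of the members of $g$. So
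$T_g$ restricts to the tensor $T$ that has coefficients $W_z(x)$, labels $x_j$
on $K_j$, and $z$ at the site $a_1$ only. It suffices to show that, for large
$f$ and then all large $p$,
\begin{equation}\label{eq:goal}
P(T)\ge\sum_{j=1}^k\delta(K_j)\,|I_j|\log M+f/2.
\end{equation}

\paragraph{From labels to truncated products.}
For $y\in\{0,\dots,M-1\}$ put $c_y=\prod_{y'\ne y}(y-y')^{-1}$. By Lagrange
interpolation, $\sum_yc_yy^d$ is $0$ for $d<M-1$ and is $1$ for $d=M-1$.

Apply the map $\ket y\mapsto\sum_{d<M}(\tau y)^d\ket d$ to every coordinate of
every label, at every site. At the apex, also multiply by $c_y$. Consider a
monomial of $W_z$, and a coordinate of $x_j$ that occurs in it with exponent
$\nu\in\{0,1\}$. This coordinate contributes
\begin{equation}
\sum_{(d_\sigma)}\tau^{\sum d_\sigma}\Bigl(\sum_yc_y\,y^{\nu+\sum d_\sigma}\Bigr)
\bigotimes_{\sigma\in K_j}\ket{d_\sigma}
=\tau^{M-1-\nu}\bigl(\Pi_{M-\nu}(K_j)+\mathcal O(\tau)\bigr).
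\end{equation}
All monomials have degree $k$, so they all have the same leading power of
$\tau$. Hence $T$ degenerates to
\begin{equation}
T'=\sum_{z,l_2,\dots,l_k}\ket z_{a_1}\otimes Y_1^{(z,l_2,\dots,l_k)}\otimes
Y_2^{l_2}\otimes\dots\otimes Y_k^{l_k},
\qquad
Y_j^{l}=\bigotimes_{i\in I_j}\Pi_{M-[i=l]}(K_j).
\end{equation}

\paragraph{The product rule.}
For $\sigma\in K_j$ we define a map $D_{j,\sigma}$ that acts at $\sigma$ on the
registers of block $j$ and creates a new register indexed by $I_j$. It is the
sum, over $i\in I_j$, of the following operation: append $\ket i$; multiply by
$(M-1)[\sigma=o]-d$, where $d$ is the entry at $\sigma$ in coordinate $i$; and
apply the lowering map in every other coordinate.

Apply this to $Y_j^l$ and sum over $\sigma$, ignoring for now where the new
register is located. Consider the coefficient of $\ket i$. The effect of the
lowering maps does not depend on $\sigma$. The multipliers add up to
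$M-1-(M-1-[i=l])=[i=l]$. Therefore
\begin{equation}
\sum_{\sigma\in K_j}D_{j,\sigma}Y_j^l=\ket l\otimes\Pi_{M-1}(K_j)^{\otimes|I_j|}.
\end{equation}
Put $\Pi=\bigotimes_j\Pi_{M-1}(K_j)^{\otimes|I_j|}$. Applying the identity to
all $k$ blocks gives
\begin{equation}\label{eq:leibniz}
\sum_{\sigma_1\in K_1,\dots,\sigma_k\in K_k}D_{1,\sigma_1}\cdots D_{k,\sigma_k}T'
=\Bigl(\sum_{z,l_2,\dots,l_k}\ket z_{a_1}\ket{z,l_2,\dots,l_k}
\ket{l_2}\cdots\ket{l_k}\Bigr)\otimes\Pi.
\end{equation}
The left side has $k^k$ terms. The bracket on the right is a product of $k$
wires.

\paragraph{Placing the new registers.}
In every term, move the new registers to the same distant sites. The register of
block $1$ has parts $z,l_2,\dots,l_k$. Move its part $z$ to $-Ra_1$, and its
part $l_j$ to $Ru_j$. For $j\ge2$, move the register of block $j$ to $-Ru_j$. In
total, $N=f+2\sum_{j\ge2}f_j$ bits are moved.

Equation \eqref{eq:leibniz} is now an identity between tensors on a set of sites
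that does not depend on $f$. Its right side has price
\begin{equation}\label{eq:right}
f(R+1)+2R\sum_{j\ge2}f_j+P(\Pi)=NR+f+P(\Pi).
\end{equation}

Before the move, each term on the left is a restriction of $T'$. For a unit
vector $u$ and $|\sigma|\le1$,
\begin{equation}
|Ru-\sigma|\le R+\frac1{2R}-\langle u,\sigma\rangle.
\end{equation}
We add these bounds over all moved bits. For the blocks $j\ge2$, the inner
products vanish by \eqref{eq:normals}. For block $1$ they contribute
\begin{equation}
\Bigl\langle fa_1-\sum_{j\ge2}f_ju_j,\ \sigma_1\Bigr\rangle
=f\langle n_1,\sigma_1\rangle+\sum_{j\ge2}(f|n_j|-f_j)\langle u_j,\sigma_1\rangle
\le k,
\end{equation}
again by \eqref{eq:normals}. By (C1), (C2) and (C3), the left side of
\eqref{eq:leibniz} therefore has price at most
\begin{equation}\label{eq:left}
P(T)+NR+\frac N{2R}+\mathcal O(1).
\end{equation}
Our choice of $R$ gives $N/(2R)\le f/4+\mathcal O(1)$. Comparing
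\eqref{eq:right} with \eqref{eq:left} yields
\begin{equation}\label{eq:almost}
P(T)\ge P(\Pi)+\tfrac34f-\mathcal O(1).
\end{equation}

\paragraph{Conclusion.}
By the choice of $M$, and since $\delta(K_j)\le2$,
\begin{equation}
\sum_{j=1}^k\delta(K_j)\,|I_j|\log\frac M{M-1}\le\frac{2\log e}{6}<\frac12.
\end{equation}
Lemma~\ref{lem:full} bounds $P(\Pi_{M-1}(K_j))$ from below by a quantity that
tends to $\delta(K_j)\log(M-1)$ as $p\to\infty$. So for each fixed $f$ and all
large $p$,
\begin{equation}
P(\Pi)\ge\sum_{j=1}^k\delta(K_j)\,|I_j|\log M-1.
\end{equation}
Choose $f$ so large that $f/4$ exceeds the constant in \eqref{eq:almost} by at
least $1$. Then \eqref{eq:goal} holds, and $e(g)\ge f/2\ge\frac14\log Q$. \qed

\end{document}
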